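# Between Linear and Quadratic: How Bandit Query Complexity Depends on the Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question for a learner who knows the class of possible reward functions is: *how many more queries are needed to find a near-optimal arm when the noise grows?* Averaging shows that the cost grows at most quadratically in the noise level $\sigma$. The behavior of an arbitrary class was left open by Brukhim, Pacchiano, Dudík and Schapire (2025). We determine every possible behavior, up to constants that do not depend on the class. Take mean rewards in $[0,1]$ and Gaussian noise. Then the expected query complexity of a nontrivial class can be any function $q(\sigma)\ge\max\{1,\sigma^2\}$ whose log-log slope lies in $[0,2]$ for $\sigma<1$ and in $[1,2]$ for $\sigma>1$. No other function occurs. The lower limit of 1 comes from an exact simulation that answers almost all queries of a black-box algorithm without touching the environment. For a finite class $\mathcal F$, we show that when the noise rises from $1$ to $\lambda$, the quadratic law can fail by a factor of order $\min\{\lambda,\log|\mathcal F|\}$, and by no more.

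## 1 Introduction

A common rule of thumb says that ten times the noise requires a hundred times the data. Example 1 shows that the rule can be far too pessimistic.

**Example 1.** A website has $10^6$ user segments, and segment $i$ prefers a layout $\theta_i\in\{-1,+1\}$. One test on segment $i$ returns $\theta_i$ plus Gaussian noise of standard deviation $\sigma$. The website wants to choose the right layout for 50.5% of the segments, in expectation. At $\sigma=1$, it can test about 15,000 segments once each, follow the sign of each result, and guess elsewhere. For larger $\sigma$, consider two strategies.

**Repeating.** *Keep the same segments, and average $\sigma^2$ tests on each.* The cost is quadratic in $\sigma$.

**Spreading.** *Test more segments, once each.* A test gives an advantage of $2\Phi(1/\sigma)-1\approx0.8/\sigma$, where $\Phi$ is the normal distribution function. The cost is therefore linear in $\sigma$ until the segments run out.

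| Number of tests | $\sigma=1$ | $\sigma=10$ | $\sigma=50$ |
|---|---|---|---|
| Repeating | $1.5\times10^4$ | $1.5\times10^6$ | $3.7\times10^7$ |
| Spreading | $1.5\times10^4$ | $1.3\times10^5$ | $6.3\times10^5$ |

Can the optimal cost grow even more slowly? Can it alternate between growth rates? Brukhim et al. [3] studied the effect of Gaussian noise on bandit learning, and left open the "interplay between noise variance and query complexity across arbitrary function classes". We settle this question by describing all the curves that can occur. Our contributions are:

- **A linear law for every class.** Once the noise exceeds the range of the mean rewards, the query complexity grows at least linearly in $\sigma$ (Theorem 3).
- **A complete characterization.** The linear law is the only constraint beyond the elementary ones. Every curve that obeys these constraints is attained by a single class, at all noise levels simultaneously (Theorems 4 and 5).
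- **Bounds for small classes.** We bound the failure of the quadratic law in terms of the number of arms and the number of functions. The second bound is tight (Theorems 7–9).

## 2 Model & Problem Formulation

### 2.1 Model of the Environment

There is a countable set of arms $\mathcal A$, a known class $\mathcal F\subseteq[0,1]^{\mathcal A}$, and an unknown $f\in\mathcal F$. Querying arm $a$ returns an independent sample from $\mathcal N(f(a),\sigma^2)$, where $\sigma>0$ is known. We write $\bar\sigma=\max\{1,\sigma\}$. Logarithms are natural.

Fix $\varepsilon\in(0,1/2)$ and $\delta\in(0,1/4]$. An arm $a$ is *$\varepsilon$-optimal* if $f(a)\ge\sup f-\varepsilon$. A randomized algorithm makes adaptive queries, stops, and outputs an arm. It is *correct* if, for every $f\in\mathcal F$, its output is $\varepsilon$-optimal with probability at least $1-\delta$.

### 2.2 Query Complexity

Let $N$ be the number of queries made. The *noise profile* of $\mathcal F$ is
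$$Q_\delta(\sigma)=\inf_{\text{correct algorithms}}\ \sup_{f\in\mathcal F}\ \mathbb E_f[N].$$
We drop the subscript when it is $\delta$. Brukhim et al. impose a hard cap on $N$, and we denote their quantity by $QC_\delta(\sigma)$. By Markov's inequality,
$$Q_\delta(\sigma)\le QC_\delta(\sigma),\qquad QC_{2\delta}(\sigma)\le Q_\delta(\sigma)/\delta.\tag{1}$$
Our constructions apply to both quantities. Our general inequalities transfer to $QC$ through (1), at the price of doubling $\delta$.

The success probability of the best blind guess is the maximin volume of [7]:
$$\gamma=\sup_{p}\inf_{f\in\mathcal F}\ \mathbb P_{a\sim p}[a\text{ is }\varepsilon\text{-optimal for }f].$$
We call $\mathcal F$ *nontrivial* if $\gamma\le1/2$ and $Q(1)<\infty$.

### 2.3 The Profile Problem

We ask which functions are noise profiles of nontrivial classes, up to factors that depend only on $\delta$. The factors must not depend on $\mathcal F$, since otherwise they could absorb any bounded range of $\sigma$. The answer is the following family.

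**Definition 1 (admissible).** A function $q$ on $(0,\infty)$ is *admissible* if

1. $q(\sigma)/\sigma^2$ is nonincreasing;
2. $q(\sigma)/\bar\sigma$ is nondecreasing;
3. $q(\sigma)\ge\bar\sigma^2$ for all $\sigma$.

## 3 General Algorithmic Framework

To compare two noise levels, we take a *Learner* that is correct at noise $s$ and run it in an environment with noise $\sigma$. A *Synthesizer* sits between them and decides when to query the environment. We call the Learner's queries *virtual* and the Synthesizer's queries *real*. Only real queries are charged.

> **Algorithm 1: General framework**
> 1. While the Learner asks for an arm $a$:
>    - Get a reply from the Synthesizer, which may make real queries to $a$.
>    - Give the reply to the Learner.
> 2. Output the Learner's arm.

A Synthesizer is *exact* if each reply has law $\mathcal N(f(a),s^2)$ given the Learner's history, meaning its random seed and the earlier replies.

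**Theorem 1 (General bound).** *With an exact Synthesizer, the Learner's transcript has the same law as at noise $s$, so Algorithm 1 is correct. If each call also makes at most $c$ real queries in expectation given the Learner's history, then $Q(\sigma)\le c\,Q(s)$.*

A Synthesizer with $c\ll1$ therefore proves a *lower* bound on $Q(s)$, for all classes at once. All proofs are in the appendix.

## 4 Case Study I: Arbitrary Classes

### 4.1 Warm-up: Adding Noise and Averaging

We first record the elementary constraints.

**Theorem 2 (Elementary bounds).** *For all $\sigma>0$ and $\lambda\ge1$,*
$$Q(\sigma)\le Q(\lambda\sigma)\le\lceil\lambda^2\rceil Q(\sigma).$$
*If $\mathcal F$ is nontrivial, then also $Q(\sigma)\ge\bar\sigma^2/4$.*

These bounds would allow a profile to stay flat from $\sigma=1$ up to about $\sqrt{Q(1)}$. We now rule that out.

### 4.2 Lazy Rejection Sampling

Let $\sigma\ge1$ and $s=\lambda\sigma$. We produce an exact sample at noise $s$ while consulting the environment only rarely.

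Fix a smooth, odd, $2\pi$-periodic function $h$ with $h(x)=x$ on $[-1,1]$. Write $h(x)=\sum_{j\ge1}b_j\sin(jx)$, and put $b=\sum_j|b_j|$ and $B=\sqrt e\,b$. Smoothness gives $\sum_jj^2|b_j|<\infty$. Let $\varphi$ be the standard normal density, and let
$$c(y)=\frac{B|y|}{\lambda}+\frac{B^2}{2\lambda^2}.$$

> **Synthesizer 1: Lazy rejection sampling**
>
> **Function** estimate$(a)$:
> 1. Draw $J$ with $\mathbb P[J=j]=|b_j|/b$.
> 2. Make $J^2$ real queries to $a$, and let $\bar X$ be their average.
> 3. Return $B\operatorname{sgn}(b_J)\sin(J\bar X/\sigma)$.
>
> **Function** reply$(a)$:
> 1. If $\lambda<B$, return one real sample plus independent $\mathcal N(0,s^2-\sigma^2)$ noise.
> 2. Draw $Y$ with density proportional to $\varphi(y)e^{c(y)}$. Then draw $r\sim\mathrm{Poisson}(2c(Y))$.
> 3. Repeat $r$ times:
>    - Get $Z$ and $Z'$ from two fresh calls to estimate$(a)$.
>    - Set $U=c(Y)-YZ/\lambda+ZZ'/(2\lambda^2)$, and cast a veto with probability $U/(2c(Y))$.
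> 4. If there was no veto, return $sY$. Otherwise go to line 2.

**Theorem 3 (Linear law).** *There is a universal constant $C\ge2$ such that, for all $\sigma,\lambda\ge1$, Synthesizer 1 is exact and makes at most $C/\lambda$ real queries per call in expectation. Hence every class satisfies*
$$Q(\lambda\sigma)\ge\frac{\lambda}{C}\,Q(\sigma).$$
*For integer $\lambda$, the minimax expected regret $R(\sigma,T)$ over $T$ rounds satisfies*
$$R(\lambda\sigma,\lambda T)\ge\frac{\lambda}{C+1}R(\sigma,T).$$

Theorem 3 says that no class can beat the spreading strategy of Example 1 in its growth rate. Because the simulation is exact, neither $\varepsilon$ nor $\delta$ changes.

### 4.3 Every Admissible Profile Occurs

We build classes from blocks that resemble Example 1. A *block* with parameters $(n,u,v)$ has a hidden vector $\theta\in\{\pm1\}^n$ and two kinds of arms.

- Each $i\le n$ gives a *probe*, whose mean is $(1+u\theta_i)/4$.
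- Each $y\in\{\pm1\}^n$ gives an *answer*. It is *good* if $\langle\theta,y\rangle\ge D:=n/(16v)$, and *bad* otherwise.

Let $L=\max\{10,\log(1/\delta)\}$. Given an admissible $q$, take one block for each scale $s_j=2^j$, $j\in\mathbb Z$, with
$$n_j=\lceil2048L\,q(s_j)\rceil,\qquad u_j=\min\{s_j,1\},\qquad v_j=\max\{s_j,1\}.\tag{2}$$
The hidden vectors of different blocks are unrelated. A good answer from any one block solves the problem.

In the *narrow* class, good answers have mean $1-\varepsilon$, and bad answers have mean $1-\varepsilon-\tau$. There is also a sequence of extra arms. One of them, the *needle*, has mean $1$, and the others have mean $0$. The class contains all choices of the hidden vectors, of the needle, and of $\tau\in(0,1/2]$.

**Theorem 4 (Realization).** *For every admissible $q$, the narrow class is nontrivial, and for all $\sigma>0$,*
$$\tfrac14L\,q(\sigma)\ \le\ Q_{2\delta}(\sigma)\ \le\ Q_\delta(\sigma)\ \le\ QC_\delta(\sigma)\ \le\ 8193L\,q(\sigma).$$

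At noise $\sigma$, the block with $s_j\approx\sigma$ is essentially the cheapest one. Condition 1 of Definition 1 keeps the smaller scales from being cheaper, and condition 2 does the same for the larger scales. Combining Theorems 2–4 gives our main result.

**Theorem 5 (Characterization).** *There is a constant $C_\delta$, depending only on $\delta$, with the following properties.*

*(a) Every nontrivial class has an admissible $q$ such that $q/C_\delta\le Q\le C_\delta\,q$ on $(0,\infty)$.*

*(b) Every admissible $q$ has a nontrivial class such that $q/C_\delta\le Q\le C_\delta\,q$ on $(0,\infty)$.*

For example, a profile can follow $\sigma^{3/2}$ over an arbitrarily long range above $1$. It can also switch between linear and quadratic growth any number of times. It cannot follow $\sigma^{0.9}$ over an arbitrarily long range above $1$.

### 4.4 Classes with Constant Gaps

The narrow class is tuned to one value of $\varepsilon$. This tuning matters only for a logarithmic term. In the *wide* class, good answers have mean $1$, bad answers have mean $0$, and there are no extra arms. Every suboptimal arm then has a gap of at least $1/2$.

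**Theorem 6 (Constant gaps).** *(a) Suppose $q$ is admissible and $q(\sigma)\ge\bar\sigma^2\log(e\,q(1))$ for all $\sigma$. Then the wide class satisfies the bounds of Theorem 4 for all $\varepsilon\in(0,1/2)$ simultaneously.*

*(b) Write the accuracy as a superscript. There is a constant $C_{\varepsilon,\delta}$ such that, for every class and every $\sigma$,*
$$\log Q^{2\varepsilon}(1)\le C_{\varepsilon,\delta}+Q^{\varepsilon}(\sigma)/\sigma^2.$$

For any admissible $q$, part (a) applies to $\max\{q(\sigma),\bar\sigma^2\log(e\,q(1))\}$. Part (b) follows the argument of [7]. It shows that, for $\sigma\ge1$, a floor of this order is necessary if the same profile is to hold at both $\varepsilon$ and $2\varepsilon$.

## 5 Case Study II: Small Classes

The quadratic law predicts that $Q(\sigma)$ is of order
$$\Lambda:=Q(\lambda\sigma)/\lambda^2.$$
We now bound how far a small class can depart from this prediction. Both Synthesizers in this section keep a log.

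### 5.1 Few Arms: Splitting + Replay

One precise sample can be split into many imprecise ones.

> **Synthesizer 2: Splitting and replay**
>
> Keep a queue for each arm, and reply with its next entry. When the queue of $a$ is empty, add a batch of size $k$ as follows.
> 1. Obtain one sample $X\sim\mathcal N(f(a),s^2/k)$.
> 2. Draw independent $\zeta_1,\dots,\zeta_k\sim\mathcal N(0,s^2)$, and let $\bar\zeta$ be their average.
> 3. Enqueue $X+\zeta_i-\bar\zeta$ for $i=1,\dots,k$.

**Theorem 7 (Few arms).** *Suppose there are $K$ arms and $\lambda\ge1$. Then $Q(\sigma)\le2\Lambda+K$ for all $\sigma>0$. For $\sigma\ge1$,*
$$Q(\sigma)\le4C\bigl(\Lambda+\sqrt{K\Lambda}\bigr).$$

In particular, the quadratic law holds up to constants from any noise level at which $Q(\sigma)\ge2K$.

### 5.2 Few Functions: Regression + Spot Checks

With many arms, a queue may never be used twice. We then predict the replies from the log.

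> **Synthesizer 3: Regression with spot checks**
> 1. Let $\hat f$ be the posterior mean of $f$ given the log, under the uniform prior on $\mathcal F$.
> 2. Reply with a sample from $\mathcal N(\hat f(a),s^2)$.
> 3. With probability $p$, make one real query to $a$ and add it to the log.

**Theorem 8 (Few functions).** *Suppose $2\le|\mathcal F|<\infty$ and $\sigma,\lambda\ge1$. Then*
$$Q_{2\delta}(\sigma)\le5\delta^{-3}\Lambda\log|\mathcal F|.$$

**Theorem 9 (Tightness).** *For every $\lambda\ge1$ and every integer $1\le v\le\lambda$, there is a finite class with*
$$\log|\mathcal F|=O(Lv),\qquad QC_\delta(\lambda)=O(L\lambda^2),\qquad Q_{2\delta}(1)\ge16Lv.$$

Fix $\delta$, and let $d$ exceed a constant depending on $\delta$. Theorems 3, 8 and 9 together give
$$\sup_{\text{nontrivial }\mathcal F:\ \log|\mathcal F|\le d}\ \frac{\lambda^2\,Q_{2\delta}(1)}{Q_\delta(\lambda)}=\Theta\bigl(\min\{\lambda,d\}\bigr).$$

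## 6 Related Works

Hanneke and Wang [7] characterized learnability under noise by the maximin volume. Their bounds on query complexity range from $\log(1/\gamma)$ to roughly $1/\gamma$. Brukhim et al. [3] gave classes that need one query without noise but are unlearnable at any positive noise. They also compared very low noise with zero noise, and found separate noise regimes for a particular family of classes. Theorem 5 describes the whole curve for all nontrivial classes.

The decision-estimation coefficient [5] gives general upper and lower bounds that differ by an estimation term such as $\log|\mathcal F|$. Theorem 8 is close in spirit to that theory. It is a direct simulation at a fixed accuracy, and Theorem 9 shows that its $\log|\mathcal F|$ factor is needed.

The closest technical work is in Boolean query complexity. Gavinsky, Lee, Santha and Sanyal [6] used the task of finding a string weakly correlated with the input to show that query complexity need not multiply under composition. Our block is that task with adjustable parameters. Ben-David and Blais [1] developed a model in which a query of bias $\beta$ costs $\beta^2$, and separated it from exact queries. For a Boolean input, a query of bias $\beta$ can be simulated by reading the bit with probability $\beta$. Theorem 3 and the square-root bound in Theorem 7 are counterparts of this observation for real means seen through Gaussian noise. Our additions are the exact Gaussian simulation, the multi-scale construction with its lower bound at every noise level, and the tight dependence on $|\mathcal F|$.

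Serving stored or synthetic feedback to a black-box bandit algorithm, and charging only the real plays, appears in Joulani et al. [8] and in the "virtual play" framework of Ye et al. [12]. Synthesizer 1 belongs to the tradition of Bernoulli factories [9] and uses the Poisson acceptance test of [2]. Gaussian splitting is standard [11]. Random spot checks come from label-efficient prediction [4], and Theorem 9 uses small-bias sets [10].

## 7 Conclusions

We characterized the noise profiles of bandit learning. Their log-log slope can be anything in $[0,2]$ at low noise and anything in $[1,2]$ at high noise, subject to the floor $\max\{1,\sigma^2\}$.

Two questions remain. We do not know whether the $\sqrt K$ in Theorem 7 is tight, because our blocks have exponentially many answer arms. For cumulative regret, we proved a linear law but not a full characterization.

## Appendix: Proofs

### A.1 General and Elementary Bounds (Theorems 1 and 2)

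**Proof of Theorem 1.** The transcript laws agree by induction on the number of calls. Whether call $t$ occurs is determined by the Learner's history. Hence the expected number of real queries is at most $\sum_tc\,\mathbb P[N\ge t]=c\,\mathbb E[N]$. ∎

**Proof of Theorem 2.** Adding independent noise to one real sample gives the first inequality. For the second, average $\lceil\lambda^2\rceil$ samples at noise $\lambda\sigma$ and add noise to reach variance $\sigma^2$.

For the floor, run a correct algorithm against the constant function $1/2$. Let $p$ be the law of its output, with an arbitrary arm assigned if it never stops. By the chain rule, for every $f$,
$$\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_{1/2})\le\frac{\mathbb E_f[N]}{8\sigma^2}.\tag{3}$$
For any small $\eta>0$, some $f$ has $p(\varepsilon\text{-optimal arms of }f)\le1/2+\eta$. The two runs are then at total variation distance $\mathrm{TV}\ge1/4-\eta$.

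The runs agree if no query is made, so $\mathbb E_f[N]\ge\mathrm{TV}$. By (3) and Pinsker's inequality, $\mathbb E_f[N]\ge16\sigma^2\,\mathrm{TV}^2$. Letting $\eta\to0$ gives $Q(\sigma)\ge\max\{1/4,\sigma^2\}$. ∎

### A.2 The Linear Law (Theorem 3)

**Step 1: a bounded unbiased estimate.** Let $\mu=f(a)/\sigma$. This lies in $[0,1]$ because $\sigma\ge1$. Given $J=j$, the variable $j\bar X/\sigma$ is $\mathcal N(j\mu,1)$, so its sine has mean $e^{-1/2}\sin(j\mu)$. The output $Z$ of estimate$(a)$ therefore satisfies
$$|Z|\le B,\qquad\mathbb E[Z]=\sum_jb_j\sin(j\mu)=h(\mu)=\mu.$$
It uses $\kappa:=\sum_jj^2|b_j|/b<\infty$ real queries in expectation.

**Step 2: exactness.** If $\lambda<B$, the reply is exact and costs $1\le B/\lambda$ queries. Assume now that $\lambda\ge B$, and put $w=\mu/\lambda$.

By Step 1, $U\in[0,2c(Y)]$ and $\mathbb E[U\mid Y]=c(Y)-wY+w^2/2$. By Poisson thinning, the number of vetoes given $Y$ is Poisson with this mean. Let $I=\int\varphi(y)e^{c(y)}dy$. The density of proposing $y$ and accepting it is
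$$\frac{\varphi(y)e^{c(y)}}{I}\,e^{-c(y)+wy-w^2/2}=\frac{\varphi(y-w)}{I}.$$
So each trial succeeds with probability $1/I$, and the accepted $Y$ is $\mathcal N(w,1)$. Since $sw=f(a)$, the reply is $\mathcal N(f(a),s^2)$.

**Step 3: cost.** One trial costs $2\kappa\,\mathbb E[2c(Y)]$ queries in expectation, and the expected number of trials is $I$. By Wald's identity and $B/\lambda\le1$, the expected cost of a call is
$$4\kappa\int c(y)e^{c(y)}\varphi(y)\,dy\le\frac{4\kappa B}{\lambda}\int\bigl(|y|+\tfrac12\bigr)e^{|y|+1/2}\varphi(y)\,dy\le\frac C\lambda$$
for a universal $C\ge\max\{2,B\}$. Theorem 1 gives the bound on $Q$.

**Step 4: regret.** Run a Learner designed for $\lambda T$ rounds at noise $\lambda\sigma$. Divide its rounds into $T$ groups of $\lambda$. In each group, independently choose one round uniformly at random, make an additional real pull of that round's arm, and discard the reward. This guarantees at least $T$ real pulls, and we stop after the first $T$.

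Given the Learner's history, each virtual round causes at most $(C+1)/\lambda$ expected real pulls, all of the requested arm. Gaps are nonnegative, so the real regret is at most $(C+1)/\lambda$ times the Learner's regret. ∎

### A.3 Realization (Theorems 4 and 6(a))

In both classes, the $\varepsilon$-optimal arms are the good answers and, if present, the needle. Set $\tau=1$ for the wide class, so that $\tau$ is always the gap between good and bad answers.

Fix a prior on the hidden vectors. In the *blank environment*, probes behave normally, every answer has the mean of a bad answer, and all extra arms have mean $0$. Let $\mathbb P_0$ be the joint law of the hidden vectors and the run in this environment. Let $G$ count the queries to good answers, and let $k=\lfloor\sigma^2/(100\tau^2)\rfloor$.

**Lemma 1.** *Let $m>0$. In the narrow case, fix $\tau$ and suppose the class allows at least $100(m+1)$ needle positions. Suppose every algorithm with at most $m$ queries satisfies*
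$$\mathbb P_0[\text{the output is a good answer, or }G>k]\le0.14.$$
*Then $Q_{2\delta}(\sigma)\ge m/4$ and $\gamma\le1/5$.*

**Proof.** Let $\mathbb P_1$ describe the true environment with the needle's mean set to $0$. Let $\mathbb P'$ describe a hybrid in which only the first $k$ queries to good answers receive the good mean. Then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P')\le\frac{k\tau^2}{2\sigma^2}\le\frac1{200},$$
so these two laws are within total variation $0.05$. The laws $\mathbb P'$ and $\mathbb P_1$ agree on the event $\{G\le k\}$. Hence
$$\mathbb P_1[\text{output not good}]\ge\mathbb P'[\text{output not good},\ G\le k]\ge0.81.$$

In the narrow case, place the needle uniformly among $\lceil100(m+1)\rceil$ positions. This changes the outcome only if the needle-free run queries or outputs that position, which has probability at most $0.01$. So in both cases, every algorithm with at most $m$ queries has average success probability at most $1/5$. In particular, $\gamma\le1/5$.

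Suppose an algorithm had error at most $2\delta\le1/2$ and expected cost at most $m/4$. Cutting it off before it exceeds $m$ queries would leave success probability at least $1/4$, a contradiction. ∎

**Step 1: upper bound.** Choose $j$ with $s_j/2<\sigma\le s_j$. Query each probe of block $j$ once, let $y_i$ be the sign of the reward minus $1/4$, and output the answer $y$.

We have $u_j/\sigma\ge1/v_j$, and $2\Phi(x)-1\ge x/2$ on $[0,1]$. Thus $\mathbb E[\theta_iy_i]\ge1/(8v_j)$. By Hoeffding's inequality and $q(s_j)\ge v_j^2$, the answer is bad with probability at most
$$\exp\bigl(-n_j/(512v_j^2)\bigr)\le e^{-4L}\le\delta.$$
Since $q(s_j)\le4q(\sigma)$, the cost is $n_j\le8193Lq(\sigma)$.

**Step 2: the effect of one probe.** For the lower bound, take all hidden signs independent and uniform. Consider an algorithm with at most $m=Lq(\sigma)$ queries in the blank environment. The likelihood factorizes, so the signs remain independent given the history.

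Let $M_{ji}$ be the posterior mean of sign $i$ in block $j$. It is a martingale starting at $0$, and it changes only when that probe is queried. Given the past, its increment $\Delta M$ at such a query satisfies
$$\mathbb E|\Delta M|\le\frac1{\bar\sigma},\qquad\mathbb E(\Delta M)^2\le\frac{u_j^2}{16\sigma^2}.\tag{4}$$

For the first bound, Bayes' rule gives $\mathbb E|\Delta M|=(1-M_{ji}^2)\,\mathrm{TV}$. Here $\mathrm{TV}\le\min\{1,u_j/(4\sigma)\}$ is the distance between the two possible reward laws.

For the second, Pinsker's inequality bounds $\mathbb E(\Delta M)^2$ by twice the conditional mutual information between the sign and the reward. That information is at most $(u_j/4)^2/(2\sigma^2)$, by comparison with $\mathcal N(1/4,\sigma^2)$.

**Step 3: blocks with $s_j\ge\sigma$.** Let $V_t$ be the sum of $|\Delta M|/D_j$ over the probes of these blocks among the first $t$ queries. By condition 2 of Definition 1,
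$$D_j\ge128L\,q(s_j)/v_j\ge128L\,q(\sigma)/\bar\sigma.$$
So (4) shows that each query adds at most $1/(128m)$ to $V_t$ in expectation. Since $V_t$ is nondecreasing, Markov's inequality gives $\mathbb P_0[\max_tV_t\ge1/2]\le1/64$.

**Step 4: blocks with $s_j<\sigma$.** After $t$ queries, let
$$W_t=\sum_{j:\,s_j<\sigma}\frac{n_j}{D_j^2}\sum_iM_{ji}^2.$$
This is a nonnegative submartingale. By (4), the identity $u_jv_j=s_j$, and condition 1, each query increases it in expectation by at most
$$\frac{16s_j^2}{n_j\sigma^2}\le\frac{s_j^2}{128L\,q(s_j)\,\sigma^2}\le\frac1{128m}.$$
Doob's inequality gives $\mathbb P_0[\max_tW_t\ge1/4]\le1/32$.

**Step 5: good answers are unlikely.** Let $E_t=\{V_t<1/2,\ W_t<1/4\}$. On $E_t$, every block satisfies $\sum_i|M_{ji}|\le D_j/2$. This follows from the triangle inequality when $s_j\ge\sigma$, and from Cauchy–Schwarz when $s_j<\sigma$.

Let $\ell=\inf_{x>0}q(x)/\max\{1,x^2\}\ge1$. Given any history in $E_t$, Hoeffding's inequality shows that any chosen answer is good with probability at most
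$$\exp\Bigl(-\frac{D_j^2}{8n_j}\Bigr)=\exp\Bigl(-\frac{n_j}{2048v_j^2}\Bigr)\le\rho:=e^{-L\ell}.$$

For the narrow class, choose $\tau$ so small that $k\ge m$. Then $G>k$ is impossible, and the probability in Lemma 1 is at most $3/64+\rho<0.14$.

For the wide class, the expected number of times $t$ at which $E_{t-1}$ holds and query $t$ is a good answer is at most $m\rho$. The probability in Lemma 1 is therefore at most
$$\frac3{64}+\rho+\frac{m\rho}{k+1}.$$
Here $k+1\ge\bar\sigma^2/100$, and admissibility gives $q(\sigma)\le q(1)\bar\sigma^2$. The assumption of Theorem 6(a) gives $\rho\le e^{-L}/q(1)$. The last term is thus at most $100Le^{-L}<0.05$, and the total is below $0.14$.

Lemma 1 now gives the lower bound and nontriviality in both cases. ∎

### A.4 Characterization (Theorems 5 and 6(b))

**Proof of Theorem 5.** Part (b) is Theorem 4. For part (a), write $\bar s=\max\{1,s\}$ and let
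$$\Gamma(\sigma,s)=\max\{\sigma^2/s^2,\ \bar\sigma/\bar s\}.$$
We claim that $Q(\sigma)\le C\,\Gamma(\sigma,s)Q(s)$ for all $\sigma,s>0$. There are three cases.

- If $s\le\sigma$, or if $\sigma\le s\le1$, use Theorem 2.
- If $1\le\sigma\le s$, use Theorem 3.
- If $\sigma<1<s$, use $Q(\sigma)\le Q(1)\le CQ(s)/s$.

Define $q(\sigma)=4C\inf_s\Gamma(\sigma,s)Q(s)$. The claim gives $q\ge4Q$, and taking $s=\sigma$ gives $q\le4CQ$. Each function $\Gamma(\cdot,s)$ satisfies conditions 1 and 2 of Definition 1, so $q$ does too. Condition 3 follows from $4Q(\sigma)\ge\bar\sigma^2$. ∎

**Proof of Theorem 6(b).** Take a correct algorithm at noise $\sigma$ with expected cost at most $H$, and let $p$ be as in Appendix A.1. Let $p_f$ be the mass that $p$ gives to the $\varepsilon$-optimal arms of $f$. By (3) and data processing,
$$\tfrac34\log(1/p_f)-\log2\le H/(8\sigma^2).$$
Hence $p_f\ge p_0:=\exp(-1-H/(6\sigma^2))$ for all $f$.

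At noise $1$, draw $r=\lceil\log(2/\delta)/p_0\rceil$ arms from $p$. Query each one $\lceil8\varepsilon^{-2}\log(4r/\delta)\rceil$ times, and output the empirically best. With probability at least $1-\delta$, some drawn arm is $\varepsilon$-optimal and all estimates are within $\varepsilon/2$. The output is then $2\varepsilon$-optimal. The cost is $O_{\varepsilon,\delta}(p_0^{-2})$, and taking logarithms finishes the proof. ∎

### A.5 Few Arms (Theorem 7)

The entries of a batch are jointly Gaussian with mean $f(a)$. The covariance of entries $i$ and $i'$ is
$$s^2/k+s^2(\mathbb 1_{\{i=i'\}}-1/k)=s^2\,\mathbb 1_{\{i=i'\}}.$$
So the queues contain independent $\mathcal N(f(a),s^2)$ samples, and Synthesizer 2 is exact. Let $N_a$ be the number of virtual queries to $a$, and let $k^*=\lfloor\lambda^2\rfloor\ge\lambda^2/2$.

For the first bound, use batches of size $k^*$. Each needs one real query and some added noise. The cost is $\sum_a\lceil N_a/k^*\rceil\le2N/\lambda^2+K$.

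For the second bound, give batch $i=0,1,\dots$ of each arm the size $k_i=\min\{2^i,k^*\}$. Generate its sample $X$ by Synthesizer 1 with ratio $\lambda/\sqrt{k_i}\ge1$. Given that the batch is opened, its expected cost is at most $C\sqrt{k_i}/\lambda$.

The earlier batches hold at least $k_i-1$ entries, so batch $i$ is opened only if $k_i\le N_a$. For the opened batches with $k_i<k^*$, these cost bounds sum to at most $4C\sqrt{N_a}/\lambda$. At most $2N_a/k^*\le4N_a/\lambda^2$ batches of size $k^*$ are opened, and each has cost bound at most $C$. Summing over arms, the expected cost is at most
$$4C\,\mathbb E\Bigl[\frac N{\lambda^2}+\sum_a\frac{\sqrt{N_a}}\lambda\Bigr]\le4C\Bigl(\frac{\mathbb E[N]}{\lambda^2}+\frac{\sqrt{K\,\mathbb E[N]}}\lambda\Bigr).\qquad∎$$

### A.6 Few Functions (Theorems 8 and 9)

**Proof of Theorem 8.** Set $p=5\log|\mathcal F|/(2\delta^2\lambda^2)$. If $p>1$, the claim follows from Theorem 2. Otherwise, take a correct Learner at noise $\lambda\sigma$ with expected cost at most $H$. Cap it at $2H/\delta$ queries, which raises its error to at most $3\delta/2$.

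**Step 1: prediction error.** At virtual query $t$, let $P_t=\mathcal N(f(a_t),\sigma^2)$. Let $\hat P_t$ be the posterior predictive law of a real sample. A spot check increases the log posterior weight of $f$ by $\mathrm{KL}(P_t\|\hat P_t)$ in expectation. That weight starts at $1/|\mathcal F|$ and never exceeds $1$, so
$$p\,\mathbb E\sum_t\mathrm{KL}(P_t\|\hat P_t)\le\log|\mathcal F|.$$
The law $\hat P_t$ has mean $\hat f_t(a_t)$ and is sub-Gaussian with variance proxy $\sigma^2+1/4\le5\sigma^2/4$. The Donsker–Varadhan inequality, applied to linear functions, gives
$$\bigl(\hat f_t(a_t)-f(a_t)\bigr)^2\le\tfrac52\sigma^2\,\mathrm{KL}(P_t\|\hat P_t).$$

**Step 2: comparison with exact replies.** Consider the ideal process in which replies are centered at $f(a_t)$ and everything else is unchanged. By the chain rule and Step 1,
$$\mathrm{KL}(\text{actual}\,\|\,\text{ideal})=\mathbb E\sum_t\frac{(\hat f_t(a_t)-f(a_t))^2}{2\lambda^2\sigma^2}\le\frac{5\log|\mathcal F|}{4p\lambda^2}=\frac{\delta^2}2.$$
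By Pinsker's inequality, the actual error is at most $3\delta/2+\delta/2=2\delta$. The expected number of real queries is at most $2pH/\delta$, which gives the claim. ∎

**Proof of Theorem 9.** Use one narrow block with $u=1$ and $n=\lceil2048Lv^2\rceil$. Put $m=D/2$, so that $64Lv\le m=O(Lv)$. Fix $\tau=1/(10\sqrt{m+1})$, which gives $k\ge m$ at $\sigma=1$. Allow $\lceil100(m+1)\rceil$ needle positions.

**Step 1: a small set of hidden vectors.** Let $\eta=2^{-m}/n$, and draw $\lceil2(n+1)/\eta^2\rceil$ uniform vectors from $\{\pm1\}^n$. By Hoeffding's inequality and a union bound, with positive probability every nonempty product of distinct coordinates has empirical mean in $[-\eta,\eta]$. Fix such a multiset and restrict $\theta$ to it. Then $\log|\mathcal F|=O(m+\log n)=O(Lv)$.

**Step 2: upper bound.** At noise $\lambda$, average $\lceil\lambda^2/v^2\rceil$ queries per probe. This reduces the noise to at most $v$, so the calculation in Step 1 of Appendix A.3 applies. The cost is $O(L\lambda^2)$.

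**Step 3: lower bound.** Let $\theta$ be uniform on the multiset, and work in the blank environment. Fix the algorithm's seed and all noise variables. The algorithm becomes a decision tree of depth at most $m$ on the bits of $\theta$.

A leaf fixes the coordinates in some set $S$ and outputs an answer $y$. If it outputs another kind of arm, choose $y$ arbitrarily. The indicator of the leaf is a linear combination of products of coordinates in $S$, and the absolute values of its coefficients sum to $1$. So for distinct $i,i'\notin S$,
$$\bigl|\mathbb E[\mathbb 1_{\text{leaf}}\,\theta_i\theta_{i'}]\bigr|\le\eta.$$
Summing over the at most $2^m$ leaves gives
$$\mathbb E\Bigl(\sum_{i\notin S}\theta_iy_i\Bigr)^2\le n+2^mn^2\eta=2n.$$

Since $|S|\le D/2$, a good answer requires $\sum_{i\notin S}\theta_iy_i\ge D/2$. By Markov's inequality, this has probability at most $8n/D^2\le1/L\le0.1$. Lemma 1 gives $Q_{2\delta}(1)\ge m/4\ge16Lv$. ∎
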